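# Automatic Histogram Rules: How Long Must the Testing Sequence Be?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The bin width of a histogram rule on the real line, trained on $n$ observations, is chosen by minimizing the number of errors on $m$ further observations. We determine how fast $m$ must tend to infinity for consistency, whichever minimizer is used. When the candidate widths are the distances between training points, Devroye's sufficient condition $m/\log n\to\infty$ is also necessary. Necessity holds at every distribution in a family that includes any two distinct normal classes with equal priors. When all widths are allowed, the threshold for this family is unchanged, but universal consistency holds if and only if $m/n\to\infty$. Intermediate thresholds are governed by nearest neighbor distances. For integer observations between $0$ and $2^B$, and large $n,m,B$, the worst-case loss relative to the best width has exact order $\min(1,\sqrt{\min(B,n)/m})$. For $m=n$, no method improves on this order.**

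*Index Terms*—**Bin width, consistency, data splitting, histogram rule, lower bounds, probability of error.**

## I. Introduction

A smoothing factor is a single number, and one expects a short testing sequence to be enough for choosing it. Devroye [4] made this precise. If a class of $N_n$ rules contains a consistent sequence, then selection by $m$ test points is consistent as soon as $m/\log(1+N_n)\to\infty$. He obtained similar results for many infinite classes.

The ordinary histogram is left as an exception in [4, Sec. VI-H]. Devroye notes that the shatter coefficient is very large when the bin width varies freely, and suggests using only the distances between training points as widths. This leaves two questions.

1) Is the logarithmic condition needed for this finite class, or does it only reflect the union bound?

2) What happens if all widths are allowed?

We answer both. The underlying fact is that a tiny change in the width moves distant cell boundaries by a whole cell. One width can therefore place boundaries independently near many test points.

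The model is that of [4]. The pairs $(X,Y),(X_1,Y_1),\dots,(X_{n+m},Y_{n+m})$ are iid in $R\times\{0,1\}$. The first $n$ indexed pairs are the *training sequence* and the other $m$ are the *testing sequence*. In all asymptotic statements, $m=m_n\to\infty$. We write $\mu$ for the law of $X$, and
$$\eta(x)=P(Y=1\mid X=x),\qquad g=|2\eta-1|,\qquad \phi^*=I_{[\eta\ge1/2]}.$$
The Bayes probability of error is $L^*$. The distance from $X$ to the nearest training point is $\rho_n$.

The *vote* of an interval $I$ is $V(I)=\sum_{i\le n}(2Y_i-1)I_{[X_i\in I]}$. The histogram rule $\phi_h$ equals $1$ on the cell $[jh,(j+1)h)$ if the vote of that cell is nonnegative, and $0$ otherwise. Ties and empty cells thus go to class 1, as in [4]. The probability of error given the training sequence is
$$L_n(\phi_h)=L^*+\int_{\phi_h\ne\phi^*}g\,d\mu,$$
and $\hat L(\phi_h)$ is the fraction of errors on the testing sequence.

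Let $H$ be a set of widths that depends at most on the training sequence. The *automatic rule* is $\psi=\phi_{\hat h}$, where $\hat h$ minimizes $\hat L(\phi_h)$ over $H$. Its probability of error given all the data is $L(\psi)$, and it is *consistent* if $EL(\psi)\to L^*$. Every result below, positive or negative, holds for every measurable choice of the minimizer.

Section III shows that the condition $m/\log N_n\to\infty$ is necessary for Devroye's class, already for two normal populations. Section IV gives the exact thresholds for $H=(0,\infty)$, which range from $\log n$ to $n$. Section V gives matching finite sample bounds.

Lower bounds for a fixed class of rules go back to Vapnik and Chervonenkis [14]; see also Devroye and Lugosi [7]. There, a bad distribution is placed on a shattered set and may change with the sample size. In Sections III and IV the distribution is fixed, and it must itself generate the rules that overfit. Lugosi and Nobel [11] give sufficient conditions for the consistency of data-dependent partitions, and data splitting is developed further by Devroye, Györfi, and Lugosi [6, Ch. 22]. Bin width selection for density estimation is studied by Stone [12], Devroye and Lugosi [9], and Birgé and Rozenholc [2]. Hall and Kang [10] describe difficulties in choosing kernel bandwidths by estimated error rates. We know of no earlier necessary condition on the growth of $m$ for the present problem.

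Some ingredients are classical. One real frequency can shatter any number of geometrically spaced points, as in the sine example in Vapnik [13]; see [6, Ch. 25] for kernel rules of infinite complexity. Csörgő and Totik [3] showed that the empirical characteristic function of $m$ points is uniformly consistent up to frequency $e^{o(m)}$, and in general no further. That is the closest analog of Theorem 2 known to us.

## II. Uniform Deviations

Put $\Delta(H)=\sup_{h\in H}|\hat L(\phi_h)-L_n(\phi_h)|$. Such suprema are measurable on the completed probability space. We will use four known facts. First, by [4],
$$L(\psi)-\inf_{h\in H}L_n(\phi_h)\le2\Delta(H).\tag{1}$$
Second, consider a class of sets with Vapnik–Chervonenkis (VC) dimension $v$ and shatter coefficient $s$ on $m$ points. The expected uniform deviation of the empirical measure is at most
$$C\sqrt{\min(v,\log 2s)/m},\tag{2}$$
where $C$ is universal [8, Chs. 3, 4]. Third, deterministic widths with $h\to0$ and $nh\to\infty$ give a universally consistent rule [5].

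Finally, suppose that all $\phi_h$, $h\in H$, agree with one fixed classifier outside a set $U$ that depends only on the training sequence. Then the triangle inequality gives
$$E\Delta(H)\le2E\mu(U)+m^{-1/2}.\tag{3}$$

*Lemma 1:* The following hold for every distribution.

a) $E\Delta((0,\infty))\le C\sqrt{2n/m}$.

b) For $0<r\le R$,
$$E\Delta([r,\infty))\le2P(|X|>R)+C\sqrt{\log(8(n+m)R/r)/m}.$$

c) For fixed $\delta>0$, $E\Delta([\delta,\infty))\to0$.

*Proof of Lemma 1:* The set $\{\phi_h=0\}$ is a union of at most $n$ intervals. The VC dimension is thus at most $2n$, which gives a).

In b) and c), the points outside $[-R,R]$ contribute at most $2P(|X|>R)$. Fix at most $m$ points inside. For $r\le h\le R$, their classification is determined by the integers $\lfloor z/h\rfloor$, where $z$ ranges over these points and the training points in $[-2R,2R]$. Each such integer is monotone in $h$ and changes at most $2R/r$ times. For $h>R$, only the cells $[-h,0)$ and $[0,h)$ matter, and their contents change at most $n$ times. There are therefore at most $4(n+m)R/r$ classifications, and b) follows from (2).

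For c), the restrictions of the rules to $[-R,R]$ have VC dimension at most $4R/\delta+4$. Let $n\to\infty$ and then $R\to\infty$. ■

Next we control all cells containing a given point simultaneously. Let $\nu(I)=\int_I(2\eta-1)\,d\mu$.

*Lemma 2:* Let $\mu$ be nonatomic, $\sigma\in\{-1,1\}$, $\gamma,M>0$, and $0<\delta\le\infty$. Assume that $\sigma\nu(I)\ge\gamma\mu(I)$ for all intervals $I\ni x$ of length at most $\delta$. The probability that one of these intervals has both $n\mu(I)\ge M$ and $\sigma V(I)\le0$ is at most $512/(\gamma^2M)$.

*Proof of Lemma 2:* Put $W(I)=V(I)-n\nu(I)$. The intervals with left endpoint $x$ and $n\mu(I)\le t$ are nested. Symmetrization, followed by Doob's inequality conditional on the data, gives $E\sup_IW(I)^2\le16t$ over these intervals. The same holds on the other side of $x$.

Suppose that $2^kM\le n\mu(I)<2^{k+1}M$ and $\sigma V(I)\le0$. The point $x$ divides $I$ into two parts, and on one of them $|W|\ge\gamma2^{k-1}M$. By Chebyshev's inequality, such an $I$ exists with probability at most $256/(\gamma^22^kM)$. Now sum over $k\ge0$. ■

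Define
$$U(r,\delta)=\{x:\phi_h(x)\ne\phi^*(x)\text{ for some }h\in[r,\delta]\},$$
$$e(\lambda)=\limsup_{n\to\infty}E\int_{U(\lambda/n,(\lambda+1)/n)}g\,d\mu .$$

*Lemma 3:* Let $X$ have a density $f$. The following hold as $\lambda\to\infty$.

a) $e(\lambda)\to0$. If $\int\sqrt f<\infty$, then $e(\lambda)=o(\lambda^{-1/2})$.

b) If $P(\eta(X)=1/2)=0$, then $\limsup_nE\Delta([\lambda/n,\infty))\to0$.

c) $\limsup_nP(\rho_n\le1/(\lambda n))\to0$.

*Proof of Lemma 3:* Let $x$ be a Lebesgue point of $f$ and $f\eta$ with $f(x)g(x)>0$, and let $\sigma$ be the sign of $2\eta(x)-1$. There is a $\delta(x)>0$ such that all intervals $I\ni x$ of length at most $\delta(x)$ satisfy
$$\sigma\nu(I)\ge g(x)\mu(I)/2,\qquad \mu(I)\ge f(x)|I|/2.$$
For $\delta\le\delta(x)$, Lemma 2 gives
$$P(x\in U(\lambda/n,\delta))\le p_\lambda(x):=\min\Big(1,\frac{4096}{\lambda f(x)g(x)^2}\Big).$$
By Fatou's lemma, $e(\lambda)\le\int_{fg>0}fgp_\lambda$, and this tends to zero. Moreover, $\sqrt\lambda\,fgp_\lambda$ tends to zero pointwise and is at most $64\sqrt f$. Dominated convergence proves a). The use of the factor $g$ follows the argument in [6, Ch. 6] that classification is easier than regression.

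For b), (3) and Lemma 1c) bound the upper limit by $2\mu\{x:\delta(x)<\delta\}+2\int p_\lambda\,d\mu$. Let $\lambda\to\infty$ and $\delta\to0$.

For c), the union bound conditional on $X$ shows that the upper limit is at most $E\min(1,2f(X)/\lambda)$. ■

An optimistic error estimate does not by itself imply inconsistency, because a nearly optimal rule can also fit the testing sequence too well. The next lemma gives conditions that exclude this.

*Lemma 4:* Let $\mu$ be nonatomic. Suppose that along some subsequence there are positive numbers $w_n\to0$ satisfying the following.

(A) $\lim_{\lambda\to\infty}\limsup_nE\Delta([\lambda w_n,\infty))=0$.

(B) For every $\lambda>0$,
$$\liminf_n\int(1-2\eta(x))_+\big(1-\mu[x-\lambda w_n,x+\lambda w_n]\big)^n\mu(dx)>0.$$

(C) $\limsup_nE\hat L(\psi)<L^*$.

Then $\psi$ is not consistent.

*Proof of Lemma 4:* Let $Z_n$ be the integral of $(1-2\eta)_+\,d\mu$ over those $x$ that have no training point within distance $\lambda w_n$. Its mean is the integral in (B). The events that two disjoint intervals are empty are negatively correlated. Hence
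$$\operatorname{Var}Z_n\le P(|X-X_1|\le2\lambda w_n)\to0.$$
Empty cells go to class 1, so $L(\psi)-L^*\ge Z_n$ whenever $\hat h<\lambda w_n$. Consistency would therefore force $P(\hat h<\lambda w_n)\to0$ for every $\lambda$. But
$$E\hat L(\psi)\ge L^*-E\Delta([\lambda w_n,\infty))-P(\hat h<\lambda w_n),$$
so (A) would contradict (C). ■

## III. Finite Classes

We consider two classes of $N_n$ widths.

- The *pair class* of [4] is $\{|X_i-X_j|:1\le i<j\le n\}$, with $N_n=n(n-1)/2$.
- A *grid class* is $\{a/(n\sqrt{N_n}):a=1,\dots,N_n\}$, where $N_n\le n$ is any sequence of integers tending to infinity.

A distribution is called *regular* if it has the following properties.

1) $X$ has a density $f$ with $\int\sqrt f<\infty$.

2) $P(\eta(X)=1/2)=0$ and $P(\eta(X)<1/2)>0$.

3) At some point $x_0$, $f$ is continuous and positive, and $\eta(x)=1/2+O(|x-x_0|)$.

Two distinct normal classes with equal priors form a regular distribution: take for $x_0$ a point where their densities cross.

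*Theorem 1:* Let $H$ be the pair class or a grid class. If
$$m/\log N_n\to\infty,\tag{4}$$
then $\psi$ is consistent whenever $X$ has a density. If (4) fails, then $\psi$ is inconsistent for every regular distribution.

The first assertion is essentially Theorem 2 of [4]. For the second we need two lemmas. One is a probabilistic form of Kronecker's approximation theorem, which we prove by the second moment method.

*Lemma 5:* Let $x_1,\dots,x_r$ be independent and uniform on an interval $J$. Let $t_1,\dots,t_K$ be real numbers at mutual distances at least $K/|J|$, and let $0<\alpha\le1$. The following holds with probability at least $1-2(2/\alpha)^{2r}/K$. For every choice of half-open arcs $I_1,\dots,I_r$ of length $\alpha$ in $R/Z$, there is an index $a$ with
$$t_ax_i\in I_i\pmod 1,\qquad 1\le i\le r.$$

*Proof of Lemma 5:* Write $x=(x_1,\dots,x_r)$. Let $\theta$ be uniform on $(R/Z)^r$ and independent of $x$. Put $Q=[0,\alpha/2)^r$ and $q=(\alpha/2)^r$. Let $Z$ count the indices $a$ with $t_ax-\theta\in Q$, so that $EZ=Kq$.

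The vector $t_ax-\theta$ is uniform and independent of $x$. For $a'\ne a$, the coordinates of $(t_{a'}-t_a)x$ are independent, and modulo one each has a density bounded by $1+1/K$. Thus
$$EZ^2\le Kq+K^2q^2(1+1/K)^r.$$
Since $(1+1/K)^r-1\le2^r/K\le1/(Kq)$, Chebyshev's inequality gives $P(Z=0)\le2/(Kq)$.

If the points $t_ax$ miss some box of side $\alpha$, then $Z=0$ for a set of $\theta$ of measure at least $q$. The probability that some box is missed is therefore at most $2/(Kq^2)$. ■

*Lemma 6:* Let $X$ have a density, let $H$ be as in Theorem 1, and put $K=\lfloor N_n^{1/8}\rfloor$. Fix $\lambda>0$. With probability tending to one, $H$ contains $K$ widths in $[\lambda/n,(\lambda+1)/n]$ whose reciprocals are at mutual distances at least $K^2$.

*Proof of Lemma 6:* A grid class eventually has at least $\sqrt{N_n}-1$ widths in this range. Their reciprocals are at least $\sqrt{N_n}/(\lambda+1)^2$ apart, which suffices.

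For the pair class, $K\le n^{1/4}$. Divide the range into $2K$ equal intervals and keep every second one. Widths in different retained intervals have reciprocals at least $n/(2K(\lambda+1)^2)$ apart, and this eventually exceeds $K^2$. It remains to show that every retained interval $I$ contains a width.

Choose $M$ such that $F=\{f\le M\}$ has positive probability. Let $Z$ count the pairs $i<j\le n$ with $X_i,X_j\in F$ and $|X_i-X_j|\in I$. The autocorrelation of $fI_F\in L_2$ is continuous and positive at zero. Hence, for large $n$, $EZ\ge cn^2|I|$, with $c>0$ independent of $I$.

Only pairs sharing an index are dependent. Given one member of a pair, that pair is counted with probability at most $2M|I|$. Therefore
$$\operatorname{Var}Z\le(1+4nM|I|)EZ=O(EZ).$$
It follows that $P(Z=0)=O(K/n)$. The sum over the $K$ intervals tends to zero. ■

*Proof of Theorem 1:* Under (4), $E\Delta(H)\to0$ by (2). By (1) and Lemma 6, $\limsup EL(\psi)\le L^*+e(\lambda)$ for every $\lambda$. Lemma 3a) now gives consistency.

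Suppose next that the distribution is regular and that (4) fails. With $K$ as in Lemma 6, pass to a subsequence on which $m\le A\log K$ for some constant $A$. We apply Lemma 4 with $w_n=1/n$. Condition (A) is Lemma 3b). The integral in (B) tends to $\int(1-2\eta)_+e^{-2\lambda f}d\mu>0$. We prove (C) in three steps.

Fix a large $\lambda>4$, and put
$$f_0=f(x_0),\qquad J=[x_0-\lambda^{-1/2},x_0+\lambda^{-1/2}].$$
On $J$ we have $f_0/2\le f\le2f_0$ and $g\le C_0\lambda^{-1/2}\le1/2$, where $C_0$ does not depend on $\lambda$. In particular,
$$f_0\lambda^{-1/2}\le\mu(J)\le4f_0\lambda^{-1/2}.$$

*Step 1: Points at which either decision is available.* Call $x\in J$ *pivotal* if no training point lies within $2/n$ of any of $x-\lambda/n$, $x$, $x+\lambda/n$, and
$$V([x-\lambda/n,x])<0\le V([x,x+\lambda/n]).$$
The set $\Pi$ of pivotal points depends only on the training sequence.

Let $x\in\Pi$ and $\lambda/n\le h\le(\lambda+1)/n$. If the fractional part $\{x/h\}$ lies in $[0,1/\lambda)$, the endpoints of the cell of $x$ are within $2/n$ of $x$ and $x+\lambda/n$. If it lies in $[1-1/\lambda,1)$, they are within $2/n$ of $x-\lambda/n$ and $x$. Consequently,
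$$\phi_h(x)=\begin{cases}1&\text{if }\{x/h\}\in[0,1/\lambda),\\0&\text{if }\{x/h\}\in[1-1/\lambda,1).\end{cases}\tag{5}$$

At a Lebesgue point $x\in J$ of $f$ and $f\eta$, the Poisson limit for multinomial counts gives
$$P(x\in\Pi)\to e^{-12f(x)}P(W<0)P(W\ge0).$$
Here $W$ is the difference of independent Poisson variables with means $v\eta(x)$ and $v(1-\eta(x))$, where $v=(\lambda-4)f(x)$. Its variance is $v\ge(\lambda-4)f_0/2$, and $|EW|/\sqrt v\le C_0\sqrt{2f_0}$. By the Berry–Esseen theorem, the limit is at least some $c_1>0$ for all large $\lambda$, with $c_1$ independent of $x$ and $\lambda$. Thus
$$\liminf_nE\mu(\Pi)\ge c_1f_0\lambda^{-1/2}.\tag{6}$$

*Step 2: One width serves all pivotal test points.* Choose the widths $h_1,\dots,h_K$ of Lemma 6 as functions of the training sequence. Let $r$ be the number of test points in $J$. Since $m\to\infty$, with probability tending to one
$$r\le2m\mu(J)\le8f_0A\lambda^{-1/2}\log K.$$
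Condition on the training sequence and on the indices of these $r$ points. Their positions are then iid, with a density at most four times the uniform density on $J$.

Apply Lemma 5 with $t_a=1/h_a$ and $\alpha=1/\lambda$. This is allowed for large $n$, since $K^2\ge K/|J|$. The conclusion of the lemma fails with conditional probability at most
$$4^r\cdot\frac{2(2\lambda)^{2r}}{K}=\frac{2(4\lambda)^{2r}}{K}\le\frac2{\sqrt K},$$
provided $\lambda$ is so large that $16f_0A\lambda^{-1/2}\log(4\lambda)\le1/2$. Let $G$ be the event that the widths exist and the conclusion of Lemma 5 holds. We have shown that $P(G)\to1$.

Assign the arc $[1-1/\lambda,1)$ to each pivotal test point with label 0. Assign $[0,1/\lambda)$ to all other test points in $J$. On $G$, let $h^*$ be the first $h_a$ that realizes these arcs. Off $G$, put $h^*=\lambda/n$. By (5), on $G$ the rule $\phi_{h^*}$ classifies every pivotal test point correctly. Hence
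$$\hat L(\psi)\le I_{G^c}+\frac1m\sum_{i>n:\,X_i\notin\Pi}I_{[\phi_{h^*}(X_i)\ne Y_i]}.\tag{7}$$

*Step 3: The cost at the other test points.* Condition on the training sequence and on all test positions. The width $h^*$ uses only the labels of pivotal points, so it is independent of the labels in the sum in (7). Each term of that sum therefore has conditional mean at most
$$\min(\eta(X_i),1-\eta(X_i))+g(X_i)I_{[X_i\in U(\lambda/n,(\lambda+1)/n)]}.$$
On $\Pi$ we have $\min(\eta,1-\eta)\ge1/4$. From (6) and (7),
$$\limsup_nE\hat L(\psi)\le L^*-\tfrac14c_1f_0\lambda^{-1/2}+e(\lambda).$$
By Lemma 3a), this is less than $L^*$ when $\lambda$ is large enough. This proves (C). ■

*Remark 1—Other Sets of Widths:* The arrangement of the widths matters as well as their number. Let $X$ have a density and let $P(\eta(X)=1/2)=0$. If $H$ consists of the integer powers of two, then $m\to\infty$ is enough for consistency. Indeed, Lemma 3b), Lemma 3c), and (3) control the widths outside $[1/(\lambda n),\lambda/n]$, and only boundedly many widths lie inside. By Lemma 3b), $m\to\infty$ is also enough for $H=[\lambda_n/n,\infty)$ when $\lambda_n\to\infty$ and $\lambda_n=o(n)$. ■

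## IV. The Class of All Widths

When every width is allowed, the threshold depends on how many digits it takes to distinguish a point from its nearest neighbor.

Let $b_n$ be a positive nondecreasing sequence such that $b_n\ge\log n$ and $b_n/n$ is nonincreasing. Let $\mathcal P(b)$ be the family of distributions for which $\log_+(1/\rho_n)/b_n$ is bounded in probability. By Lemma 3c), the family with $b_n=1+\log n$ contains every distribution in which $X$ has a density.

*Theorem 2:* Let $H=(0,\infty)$.

a) For each regular distribution, $\psi$ is consistent if and only if $m/\log n\to\infty$.

b) The rule $\psi$ is consistent throughout $\mathcal P(b)$ if and only if $m/b_n\to\infty$. If this condition fails, there is a counterexample in $\mathcal P(b)$ with $\mu$ nonatomic on $[0,1]$ and $\eta$ constant.

c) The rule $\psi$ is universally consistent if and only if $m/n\to\infty$.

The counterexample uses the following version of the sine construction mentioned in the Introduction.

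*Lemma 7:* Fix $\delta>0$ and an integer $k\ge1$. Say that $[z,z+\delta]$ has *type* $l\in\{1,\dots,k\}$ if $z/\delta$ is an integer congruent to $16^l$ modulo $16^{k+1}$. For every $T\subseteq\{1,\dots,k\}$ there is a width $h_T\le2\delta$ with the following properties.

- An interval of type $l\notin T$ lies in a single cell.
- An interval of type $l\in T$ has its first third in one cell and its last third in another.

*Proof of Lemma 7:* Put $\theta_l=\frac34I_{[l\in T]}$ and
$$\tau=\frac\delta{h_T}=\frac12+\sum_{l=1}^k\theta_l16^{-l}\in\Big[\frac12,\frac{11}{20}\Big].$$
For an interval of type $l$ and $0\le u\le1$,
$$(z+u\delta)/h_T=j+\theta_l+\xi+\tau u.$$
Here $j$ is an integer not depending on $u$, and $\xi=\sum_{l'>l}\theta_{l'}16^{l-l'}\in[0,1/20]$. If $l\notin T$, then $\theta_l+\xi+\tau u$ stays in $[0,3/5]$. If $l\in T$, it lies in $(0,1)$ for $u\le1/3$ and in $(1,2)$ for $u\ge2/3$. ■

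*Proof of Theorem 2:* We begin with sufficiency. The widths $n^{-1/2}$ are universally consistent, so by (1) it is enough to show that $E\Delta(H)\to0$. In c), this is Lemma 1a).

In b), fix $\epsilon>0$. Choose $M$ such that $r_n=e^{-Mb_n}$ satisfies $P(\rho_n<r_n)\le\epsilon$ for all large $n$. For $h<r_n$, the rule $\phi_h$ equals 1 at all points at distance at least $r_n$ from the training points. By (3),
$$E\Delta((0,r_n))\le2\epsilon+o(1).$$
By Lemma 1b) and $m/b_n\to\infty$, we also have $E\Delta([r_n,\infty))\to0$. This proves sufficiency in b), and hence in a).

For necessity in a), note that enlarging the pair class can only decrease $\hat L(\psi)$. The conditions of Lemma 4, verified in the proof of Theorem 1, therefore remain true. Necessity in c) follows from b) with $b_n=n$.

It remains to construct the counterexample in b). If $m/b_n\not\to\infty$, there is an $A\ge1$ such that both $m\le Ab_n$ and $m\le An$ hold along a subsequence. Put
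$$\eta\equiv1/2-\beta,\qquad\beta=10^{-5}/A.$$

*Step 1: The measure.* At stage $j$ there are $D_j$ disjoint closed intervals, called *clusters*. Each has mass $1/D_j$ and length $\delta_j$, and its endpoints are multiples of $\delta_j$. We start from $[0,1]$, with $D_0=\delta_0=1$.

Choose $n_j$ in the subsequence with $n_j\ge\max(12jD_{j-1},1/\delta_{j-1})$. Writing $m$ for $m_{n_j}$, set
$$K_j=\Big\lceil\frac{An_j}{D_{j-1}}\Big\rceil,\quad D_j=K_jD_{j-1},\quad w_j=\frac{\delta_{j-1}}{K_j},\quad\delta_j=\frac{w_j}{16^{m+1}}.$$
Then $K_j\ge12j$ and $m\le An_j\le D_j\le2An_j$.

Divide each old cluster into $K_j$ *slots* of length $w_j$. Distribute the $D_j$ slots as evenly as possible among $m$ types. In a slot of type $l$ with left endpoint $y$, place the new cluster
$$[y+16^l\delta_j,\;y+(16^l+1)\delta_j].$$
It has type $l$ in the sense of Lemma 7, with $k=m$ and $\delta=\delta_j$.

These nested intervals define a nonatomic probability measure $\mu$. At stage $j$, each type has mass at most $2/m$, and distinct clusters are more than $2\delta_j$ apart. Since $K_{j+1}\ge12$, the first and last thirds of a cluster each have mass at least $1/(4D_j)$.

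*Step 2: Membership in $\mathcal P(b)$.* For a constant $C_1$ independent of $j$,
$$\log(1/\delta_j)\le\log n_j+\log(2An_j)+(m_{n_j}+1)\log16\le C_1b_{n_j}.$$
Counting slots shows that every interval $I$ satisfies, for every $j$,
$$\mu(I)\le\frac{|I|/w_j+2}{D_j}\le\frac{|I|}{\delta_{j-1}}+\frac2{n_j}.\tag{8}$$
Given $0<\epsilon<1$ and a large $n$, let $j$ be the first index with $n_j\ge n/\epsilon$. The monotonicity assumptions on $b$ give $b_{n_{j-1}}\le b_n/\epsilon$. By (8) and the union bound, $P(\rho_n\le r)\le4\epsilon$ for
$$r=\epsilon\delta_{j-1}/n\ge\epsilon\exp(-(1+C_1/\epsilon)b_n).$$
The distribution therefore belongs to $\mathcal P(b)$.

*Step 3: Conditions (A) and (B).* We apply Lemma 4 along $n=n_j$, with scale $w_j$. By (8), an interval of length $2\lambda w_j$ has mass at most $(2\lambda+2)/n$. This gives (B).

For (A), let $\lambda\ge3$ be an integer. Discard the first and last $\lambda$ slots of every cluster of stage $j-1$. The discarded mass is $2\lambda/K_j\to0$. Let $x$ lie in a remaining slot. Every cell that contains $x$ and has width at least $\lambda w_j$ contains at least $\lambda-2$ whole slots. Its mass is thus at least $(\lambda-2)/(2An)$.

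Lemma 2, with $\sigma=-1$, $\gamma=2\beta$, and $\delta=\infty$, gives
$$P(\phi_h(x)=1\text{ for some }h\ge\lambda w_j)\le\frac{256A}{\beta^2(\lambda-2)}.$$
Now (A) follows from (3).

*Step 4: Condition (C).* Call a test point *lucky* if all of the following hold at stage $j$.

- It has label 1 and lies in the last third of its cluster.
- No other test point lies in a cluster of the same type.
- Its cluster contains exactly one training point, which has label 0 and lies in the first third.

For large $j$, the probability that a given test point is lucky is at least
$$\frac1{16}\Big(1-\frac2m\Big)^{m-1}\frac n{8D_j}\Big(1-\frac1{D_j}\Big)^{n-1}\ge\frac{1-o(1)}{256e^3A}>\frac{10^{-4}}A .$$

Let $T$ be the set of types of the lucky points, and compare the widths $h_\emptyset$ and $h_T$ of Lemma 7. Under neither width does a cell meet two clusters. With $h_\emptyset$, every lucky point is misclassified. With $h_T$, its cell contains no training point, so it is classified correctly. The decisions at all other test points are unchanged.

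The width $h_\emptyset$ is deterministic, and every classifier has probability of error at most $L^*+2\beta$. For large $j$, therefore,
$$E\hat L(\psi)\le L^*+2\beta-10^{-4}/A=L^*-8\beta.$$
This is (C), and Lemma 4 completes the proof. ■

*Remark 2—The Usual Splits:* By Theorem 2c), no split of the data in fixed proportions is universally consistent over all widths. Neither is any split with $m=o(n)$. The counterexample is a single distribution, which does not change with $n$. ■

## V. The Size of the Error

We now turn to finite samples, still with $H=(0,\infty)$. For any rule $\chi$ based on all $n+m$ observations, define
$$R_B(\chi)=\sup E\Big(L(\chi)-\inf_{h>0}L_n(\phi_h)\Big).$$
The supremum is over all distributions with $X\in\{0,1,\dots,2^B\}$.

*Theorem 3:* There are universal positive constants $c,C',n_0$ such that, for all integers $n,m,B\ge n_0$,
$$c\sqrt{\frac{\min(B,n,m)}m}\le R_B(\psi)\le C'\sqrt{\frac{\min(B,n,m)}m}.$$
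Moreover, every rule $\chi$, whether a histogram or not, satisfies
$$R_B(\chi)\ge c\sqrt{\frac{\min(B,n)}{n+m}}.$$

*Proof of Theorem 3:* Widths $h\le1$ separate all integers. As $h$ increases from 1, the values $\lfloor x/h\rfloor$, $0\le x\le2^B$, change at most $4^B$ times in total. There are thus at most $4^B+1$ distinct rules on the support. The upper bound follows from (1), (2), Lemma 1a), and the trivial bound 1.

For the lower bounds, let *site* $l$ consist of the left point $16^l$ and the right point $16^l+1$, for $1\le l\le k\le(B-1)/4$. A site is *cut* if its two points lie in different cells. By Lemma 7 with $\delta=1$, every set of sites is the set of cut sites for some $h\le2$. No cell of width at most 3 meets two sites.

We will use two elementary facts. A binomial $(N,p)$ variable is odd with probability $(1-(1-2p)^N)/2$. Also, suppose that $\eta$ is changed from $1/2$ to $1/2\pm\epsilon$ at a point of mass $p$. By Pinsker's inequality, the law of $N$ observations changes in total variation by at most
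$$\epsilon\sqrt{2Np}.\tag{9}$$

*The automatic rule.* Put
$$k=\min(\lfloor(B-1)/4\rfloor,n,m),\qquad p=\frac1{10k},\qquad\epsilon=\frac1{100}\sqrt{\frac km}.$$
Give each point of each site mass $p$, with $\eta=0$ on the left and $\eta=1/2+\epsilon$ on the right. Give the points 0 and 3 mass $2/5$ each, with $\eta(0)=0$ and $\eta(3)=1$.

Let $G$ be the event that 0 occurs in the training sequence, and that each of 0 and 3 receives more test points than all the sites together. Then $P(G)\to1$ as $\min(n,m)\to\infty$, uniformly in $k$. A width $h>3$ puts 0 and 3 in the same cell, so on $G$ it is beaten by $h=2$. Thus $\hat h\le3$ on $G$. For $h\le3$, both $L_n$ and $\hat L$ are, up to terms not depending on $h$, sums over sites. Each summand depends on $h$ only through whether that site is cut.

Call a site *misleading* if the following hold.

- Its left point has more training observations than its right point.
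- The training vote at its right point is nonnegative.
- Its right point has more test labels 0 than test labels 1.

By symmetry and the parity formula, the first event has probability at least $(1-e^{-2/5})/4$. Given the training positions, the second has probability at least $1/2$. The third is independent of the first two. By parity and (9), it has probability at least $(1-e^{-1/5})/4-1/100>0$. A site is therefore misleading with probability at least a universal $c_2>0$.

A misleading site is classified $(0,1)$ when cut and $(0,0)$ otherwise. On $G$, every minimizer leaves it uncut, although cutting it would reduce $L_n$ by $2\epsilon p$. Hence
$$R_B(\psi)\ge2\epsilon pk\,(c_2-P(G^c))\ge c_2\epsilon/10$$
when $n_0$ is large enough.

*Arbitrary rules.* We use Assouad's hypercube method [1]. Put
$$k=\min(\lfloor(B-1)/4\rfloor,n)\ge2,\qquad\epsilon=\frac1{100}\sqrt{\frac k{n+m}}.$$
Give all $2k$ points equal mass. At site $l$, let $\eta=1/2$ on the left and $\eta=1/2+s_l\epsilon$ on the right, where the $s_l$ are independent fair signs. Decisions at left points do not affect the probability of error. Each departure from the Bayes decision at a right point costs $\epsilon/k$.

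Call a site *open* if cutting it changes the decision at its right point. For given signs and training data, let $\phi'$ be the histogram rule with $h\le2$ that makes the better choice at every site. It departs from the Bayes decision at a right point only if the site is not open and the common decision there is wrong.

Fix $l$. Let $P_l$ be the joint law of signs and data obtained by making the labels at the right point of site $l$ fair, whatever $s_l$ is. By (9), $P_l$ is within $1/100$ of the true joint law in total variation.

Let $V_-$ and $V_+$ be the training votes at the left and right points of this site. The site is open if $V_-<0\le V_+$ and $|V_-|>|V_+|$. Under $P_l$, the law of $(V_-,V_+)$ is invariant under interchange and under either change of sign. Also, $|V_-|\ne|V_+|$ whenever the site has an odd number of training points. Therefore
$$P_l(\text{site }l\text{ is open})\ge\frac18\cdot\frac{1-e^{-2}}2\ge\frac1{20}.$$

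Under $P_l$, the sign $s_l$ is independent of the data. The decision of $\chi$ at the right point thus differs from $I_{[s_l=1]}$ with probability $1/2$. The event that the site is not open and the common decision differs from $I_{[s_l=1]}$ has probability at most $1/2-1/40$. Under the true law, the first probability exceeds the second by at least $1/40-2/100=1/200$.

Summing over the sites gives $E(L(\chi)-L_n(\phi'))\ge\epsilon/200$, where the expectation includes the signs. Some fixed choice of signs attains this bound. ■

*Remark 3—The Price of a Digit:* For $m=n$, data splitting is minimax optimal up to a constant factor, with loss of order $\sqrt{\min(B,n)/n}$. In the worst case, each binary digit in the observations costs about as much as a free parameter, until there are $n$ of them. In particular, when $m=O(n)$, no method competes with the best bin width with a distribution-free remainder tending to zero. ■
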